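# A short convergence proof for dual SDDP on linear problems via face counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual stochastic dual dynamic programming (dual SDDP) computes upper bounds on the value of a multistage stochastic linear problem. Leclère, Carpentier, Chancelier, Lenoir, and Pacaud proved that these bounds converge. Their assumptions are independent noises with finite support, bounded stage constraints that preserve feasibility, a polyhedral final cost, and known Lipschitz constants for the value functions. We give a short proof under the same assumptions. The dual Bellman equation comes from exchanging a minimum and a maximum, and convergence comes from the fact that a polyhedron has finitely many faces. The proof needs no estimate on the cuts, no limiting argument, and no restriction to vertex solutions. It also shows that the bound computed by the algorithm equals the optimal value after a number of iterations with finite expectation. That bound is a Fenchel transform taken over a ball. The transform over the whole space becomes exact at the same iteration if the radius exceeds the least Lipschitz constant of the first value function, and it may stay infinite if the two are equal.

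**Key words.** stochastic programming, dual SDDP, Fenchel conjugacy, polyhedral functions, finite convergence

**AMS subject classifications.** 90C15, 90C39, 49N15

## 1. Introduction

We study the dual SDDP algorithm of Leclère, Carpentier, Chancelier, Lenoir, and Pacaud [8] for risk neutral linear stochastic control. Our aim is an elementary and complete proof of their main result, the convergence of its upper bound [8, Theorem 3.10].

### 1.1. The multistage problem

Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_T$ be noises with supports $\Xi_1,\dots,\Xi_T$. The states $\boldsymbol X_t\in\mathbb R^n$ and the controls $\boldsymbol U_t\in\mathbb R^m$ are functions of $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_t)$, chosen to solve

$$
\begin{aligned}
\min\quad&\mathbb E\Big[\sum_{t=0}^{T-1}\big(a_t^\top\boldsymbol X_t+b_{t+1}^\top\boldsymbol U_{t+1}\big)+K(\boldsymbol X_T)\Big]\\
\text{s.t.}\quad&\boldsymbol X_0=x_0,\qquad(\boldsymbol X_t,\boldsymbol U_{t+1},\boldsymbol X_{t+1})\in Z_t(\boldsymbol\xi_{t+1})\quad(0\le t<T).
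\end{aligned}\tag{1.1}
$$

Each $Z_t(\xi)$ is a polytope, that is, a bounded polyhedron. In [8] it is described by linear dynamics, bounds, and linear inequalities [8, (3.2b)–(3.2e)].

A *transition* at stage $t$ is a triple $z=(x,\boldsymbol U,\boldsymbol Y)$, where $x\in\mathbb R^n$ and $\boldsymbol U,\boldsymbol Y$ are functions on $\Xi_{t+1}$ such that $(x,\boldsymbol U(\xi),\boldsymbol Y(\xi))\in Z_t(\xi)$ for every $\xi$. Its cost is $c_t(z)=a_t^\top x+\mathbb E[b_{t+1}^\top\boldsymbol U]$. Let $P_t$ be the set of transitions, let $X_t$ be its projection on the component $x$, and put $X_T=\operatorname{dom}K$.

The following assumption is in force throughout. It holds under Assumptions 1.1 and 3.1 of [8].

**Assumption 1.1.**

1. The noises are independent and the sets $\Xi_t$ are finite.
2. The function $K$ is proper and polyhedral, and its domain is compact.
3. We have $x_0\in X_0$, and $\boldsymbol Y$ takes its values in $X_{t+1}$ whenever $(x,\boldsymbol U,\boldsymbol Y)\in P_t$.

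In particular, all the $P_t$ and $X_t$ are nonempty polytopes. By dynamic programming, the value of (1.1) is $V_0(x_0)$, where $V_T=K$, $V_t=\mathcal T_t(V_{t+1})$, and

$$
\mathcal T_t(R)(x)=\inf_{\boldsymbol U,\boldsymbol Y}\big\{c_t(z)+\mathbb E[R(\boldsymbol Y)]\ \big|\ z=(x,\boldsymbol U,\boldsymbol Y)\in P_t\big\}.\tag{1.2}
$$

### 1.2. Dual SDDP and the existing convergence proofs

SDDP, due to Pereira and Pinto [9], approximates each $V_t$ from below by affine functions called cuts. The idea of [8] is to approximate the conjugates $F_t=V_t^\star$ instead. Conjugation reverses inequalities, so the result is an upper bound on $V_0(x_0)$. A convergence proof must first establish a Bellman equation for the $F_t$ and then analyze the sampled cutting-plane method applied to it.

In [8], the first task involves a conjugacy theorem for linear Bellman operators, a Lipschitz regularization, and an explicit construction of feasible multipliers. The second involves uniform bounds on the slopes of the cuts and an abstract convergence result [8, Proposition 2.15], whose proof is left as an adaptation of Girardeau, Leclère, and Philpott [3]. Guigues, Shapiro, and Cheng [5] obtain dual Bellman equations more directly, from the linear programming dual of the whole problem, and prove convergence of related algorithms with penalties or feasibility cuts. Da Costa and Leclère treat risk-averse problems in [1] and relate the dual recursion to primal inner approximations in [2].

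Besides the asymptotic analysis of [3], three types of argument are available for the second task.

- Philpott and Guan [10] prove finite convergence of primal SDDP by showing, inductively over the stages, that only finitely many cuts can be generated; see also [12, 4]. This requires vertex solutions of the subproblems, whereas the algorithm of [8] may select any subgradient.
- Lan [6] and Zhang and Sun [13] count points at which the approximation is nearly exact. They combine Lipschitz estimates, a covering of the state space, and a lower bound on the probability of sampling a suitable scenario.
- Leclère [7] writes the gap as an expected sum of Bellman residuals and uses Lipschitz estimates to turn the residuals into increases of a bounded potential. For a fixed state dimension and a positive tolerance, this gives iteration bounds polynomial in $T$.

Our proof borrows the principle, found in [10, 6, 13], that accuracy propagates backward when the right scenario is sampled. What changes is the object being counted: we count faces of the epigraphs of the *true* functions $F_t$. Infinitely many cuts may be possible, but they can touch $F_t$ along only finitely many sets. This removes the need for vertex solutions, slope bounds, tolerances, coverings, and volume estimates. The geometric fact is classical, but we do not know of an earlier use of it in this role for SDDP.

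### 1.3. Contents of the paper

Section 2 derives the dual Bellman equation. Section 3 proves the convergence theorem in a stronger, finite form, and distinguishes two readings of the upper bound that are identified in [8]. Section 4, which the main proof does not use, draws the consequence for the inner-approximation strategy under the stronger condition on the Lipschitz constants used in [8, section 4]. Appendix A checks that our dual operator is the one in [8].

### 1.4. Notation and standard facts

- Lipschitz constants refer to the norm $\|\cdot\|_1$.
- A function is *polyhedral* if its epigraph is a polyhedron. A proper polyhedral function is, on its domain, a maximum of finitely many affine functions. We call it *finite* if its domain is the whole space.
- The Fenchel transform of $Q$ and, for finite polyhedral $Q$, its truncation at radius $L\ge0$ are
$$
Q^\star(y)=\sup_{\lambda\in\mathbb R^n}\{\lambda^\top y-Q(\lambda)\},\qquad Q^{\star,L}(y)=\max_{\|\lambda\|_\infty\le L}\{\lambda^\top y-Q(\lambda)\}.
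$$

We rely on two textbook results.

**(F1)** A polyhedron has finitely many faces, its linear images are polyhedra, and the conjugate of a polyhedral function is polyhedral [11, Theorems 19.1–19.3].

**(F2)** Let $A$ and $B$ be nonempty compact convex sets in finite dimension. If $g:A\times B\to\mathbb R$ is continuous, convex in its first argument, and concave in its second, then $\min_A\max_Bg=\max_B\min_Ag$ [11, Corollary 37.3.2].

## 2. Primal and dual Bellman operators

### 2.1. The operators

**Lemma 2.1.** *If $R$ is a proper polyhedral function whose domain contains $X_{t+1}$, then $\mathcal T_t(R)$ is proper and polyhedral with domain $X_t$. Consequently, each $V_t$ is proper and polyhedral with domain $X_t$, and each $F_t=V_t^\star$ is finite and polyhedral.*

*Proof.* The objective in (1.2) is polyhedral and real valued on the polytope $P_t$. The infimum is therefore attained for $x\in X_t$, and the epigraph of $\mathcal T_t(R)$ is a projection of a polyhedron. The claims follow from (F1) and backward induction, with $F_t$ finite because $X_t$ is compact. ∎

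Each $V_t$ is thus Lipschitz on $X_t$. As in [8, Theorem 3.7], we fix **any** $L_0,\dots,L_T>0$ such that $V_t$ is $L_t$-Lipschitz on $X_t$. We write $\Lambda_t=\{\lambda\mid\|\lambda\|_\infty\le L_t\}$.

**Definition 2.2.** For $t<T$ and a finite polyhedral function $Q$, the *dual Bellman operator* is

$$
\mathcal D_t(Q)(\lambda)=\min_{\boldsymbol\nu:\,\Xi_{t+1}\to\Lambda_{t+1}}\big\{h_t(\lambda,\boldsymbol\nu)+\mathbb E[Q(\boldsymbol\nu)]\big\},\tag{2.1}
$$

where

$$
h_t(\lambda,\boldsymbol\nu)=\max_{z=(x,\boldsymbol U,\boldsymbol Y)\in P_t}\big\{\lambda^\top x-c_t(z)-\mathbb E[\boldsymbol\nu^\top\boldsymbol Y]\big\}.\tag{2.2}
$$

This is the operator $\mathcal T^\ddagger_{t,L_{t+1}}$ of [8] with its constraint multipliers eliminated (see Appendix A). The function $h_t$ is finite and jointly convex, so the minimum in (2.1) is attained and $\mathcal D_t(Q)$ is finite and convex on $\mathbb R^n$. The operator is also monotone: $Q\le Q'$ implies $\mathcal D_t(Q)\le\mathcal D_t(Q')$.

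### 2.2. The dual dynamic programming equation

The first identity below is the usual property of Lipschitz regularization. The last one is [8, Theorem 3.7].

**Proposition 2.3.** *If $W$ is a proper polyhedral function with compact domain and is $L$-Lipschitz on that domain, then*

$$
(W^\star)^{\star,L}=W\quad\text{on }\operatorname{dom}W.\tag{2.3}
$$

*For every $t<T$ and every finite polyhedral function $Q$,*

$$
\mathcal D_t(Q)=\big[\mathcal T_t(Q^{\star,L_{t+1}})\big]^\star.\tag{2.4}
$$

*In particular,*

$$
F_t=\mathcal D_t(F_{t+1}).\tag{2.5}
$$

*Proof.* For $y\in\operatorname{dom}W$, (F2) and the Lipschitz property give

$$
(W^\star)^{\star,L}(y)=\max_{\|\lambda\|_\infty\le L}\ \min_{x\in\operatorname{dom}W}\{W(x)+\lambda^\top(y-x)\}=\min_{x\in\operatorname{dom}W}\{W(x)+L\|y-x\|_1\}=W(y).
$$

Next, use (F2) to exchange the minimum in (2.1) with the maximum in (2.2). The values $\boldsymbol\nu(\xi)$ can then be optimized separately, which gives

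$$
\mathcal D_t(Q)(\lambda)=\max_{z\in P_t}\big\{\lambda^\top x-c_t(z)-\mathbb E[Q^{\star,L_{t+1}}(\boldsymbol Y)]\big\}.
$$

Maximizing first over $(\boldsymbol U,\boldsymbol Y)$ yields (2.4).

Finally, take $Q=F_{t+1}$. Since $\boldsymbol Y$ has values in $X_{t+1}$, (2.3) shows that $Q^{\star,L_{t+1}}(\boldsymbol Y)=V_{t+1}(\boldsymbol Y)$. The right-hand side of (2.4) is then $V_t^\star$. ∎

## 3. Dual SDDP

### 3.1. The algorithm

We restate [8, Algorithm 3.2] in this notation.

> **Algorithm 3.1 (dual SDDP).** Start from finite polyhedral functions $\underline F_t^0\le F_t$ for $t<T$, and put $\underline F_T^k=F_T=K^\star$ for all $k$. For $k=0,1,\dots$:
>
> 1. *Initial point.* Choose $\lambda_0^k$ maximizing $\lambda^\top x_0-\underline F_0^k(\lambda)$ over $\Lambda_0$.
> 2. *Forward pass.* For $t=0,\dots,T-1$, choose a minimizer $\boldsymbol\nu_{t+1}^k$ in the problem defining $\mathcal D_t(\underline F_{t+1}^k)(\lambda_t^k)$. Then draw $\xi_{t+1}^k$ from the law of $\boldsymbol\xi_{t+1}$, independently of the past, and set $\lambda_{t+1}^k=\boldsymbol\nu_{t+1}^k(\xi_{t+1}^k)$.
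> 3. *Backward pass.* For $t=T-1,\dots,0$, let $Q$ be either $\underline F_{t+1}^k$ or $\underline F_{t+1}^{k+1}$. Choose an affine function $\ell_t^k\le\mathcal D_t(Q)$ with equality at $\lambda_t^k$, and set $\underline F_t^{k+1}=\max\{\underline F_t^k,\ell_t^k\}$.

The cuts exist because $\mathcal D_t(Q)$ is finite and convex. We allow both choices of $Q$ because both occur in [8], in Algorithms 3.2 and 2.1 respectively. Ties may be broken by any rule that depends only on the draws already made. Randomized rules are covered by conditioning on an independent seed.

In [8] the approximations start at $-\infty$, and trial points are arbitrary until cuts are available. Every stage has a cut after at most $T$ backward passes, and these cuts lie below the $F_t$ by monotonicity and (2.5). We count iterations from that point.

Put $\overline V_t^k=(\underline F_t^k)^{\star,L_t}$. The bound computed in step 1 is $\overline V_0^k(x_0)$. This is the number called the Fenchel transform in [8, Algorithm 3.2], and it is identified with $[\underline F_0^k]^\star(x_0)$ in the proof of [8, Theorem 3.10]. The two can differ, so we treat both.

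### 3.2. Convergence of the upper bound

Let $N$ be the total number of nonempty faces of the epigraphs of $F_0,\dots,F_{T-1}$. It is finite by Lemma 2.1 and (F1). Let $p>0$ be the smallest probability of a scenario in $\Xi_1\times\dots\times\Xi_T$, and let

$$
\tau=\inf\{k\ge0\mid\overline V_0^k(x_0)=V_0(x_0)\}.
$$

**Theorem 3.1.** *Suppose that Assumption 1.1 holds and that each $V_t$ is $L_t$-Lipschitz on $X_t$. Then Algorithm 3.1 has the following properties.*

1. *For every $k$, we have $[\underline F_0^k]^\star(x_0)\ge\overline V_0^k(x_0)\ge V_0(x_0)$. Both upper bounds are nonincreasing in $k$.*
2. *We have $\mathbb E[\tau]\le N/p$. In particular, almost surely $\overline V_0^k(x_0)=V_0(x_0)$ for all large $k$.*
3. *If $V_0$ is $L$-Lipschitz on $X_0$ for some $0\le L<L_0$, then also $[\underline F_0^k]^\star(x_0)=V_0(x_0)$ for all $k\ge\tau$.*

*Proof.* *Part 1.* If $Q\le F_{t+1}$, every cut of $\mathcal D_t(Q)$ lies below $\mathcal D_t(F_{t+1})=F_t$. By induction on the updates,

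$$
\underline F_t^k\le\underline F_t^{k+1}\le F_t.\tag{3.1}
$$

Part 1 follows, since $F_0^{\star,L_0}(x_0)=V_0(x_0)$ by (2.3).

*Part 2.* Consider the sets on which the approximations are exact:

$$
S_t^k=\{\lambda\in\mathbb R^n\mid\underline F_t^k(\lambda)=F_t(\lambda)\}.
$$

By (3.1), $S_t^k\subset S_t^{k+1}$. Call iteration $k$ *productive* if this inclusion is strict for some $t$.

*At most $N$ iterations are productive.* The graph of an affine function $\ell\le F_t$ meets the epigraph of $F_t$ in a face, possibly empty, whose projection is $\{\ell=F_t\}$. The set $S_t^k$ is the union of these projections over the affine functions defining $\underline F_t^k$. It can therefore grow only when a cut meets the epigraph in a nonempty face that has not occurred before.

*If $k<\tau$, iteration $k$ is productive with conditional probability at least $p$.* Fix the draws of the earlier iterations, and suppose that $k<\tau$. Then $\lambda_0^k\notin S_0^k$, since otherwise

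$$
\overline V_0^k(x_0)=(\lambda_0^k)^\top x_0-F_0(\lambda_0^k)\le V_0(x_0).
$$

Each scenario determines a forward pass. Let $t$ be the largest stage at which some scenario gives $\lambda_t^k\notin S_t^k$, and fix such a scenario. We have $t<T$ because $S_T^k=\mathbb R^n$.

Suppose that this scenario is drawn, which has probability at least $p$. Each value $\boldsymbol\nu_{t+1}^k(\xi)$ is the trial point at stage $t+1$ of the scenario obtained by replacing the draw at that stage with $\xi$. By maximality of $t$, all these values lie in $S_{t+1}^k$. Hence

$$
\begin{aligned}
\underline F_t^{k+1}(\lambda_t^k)&\ge\mathcal D_t(\underline F_{t+1}^k)(\lambda_t^k)&&\text{(step 3 and monotonicity)}\\
&=h_t(\lambda_t^k,\boldsymbol\nu_{t+1}^k)+\mathbb E[F_{t+1}(\boldsymbol\nu_{t+1}^k)]&&\text{(step 2 and exactness on }S_{t+1}^k)\\
&\ge F_t(\lambda_t^k)&&\text{(by (2.5)).}
\end{aligned}
$$

Thus $\lambda_t^k\in S_t^{k+1}\setminus S_t^k$, and the iteration is productive.

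Together, the two claims give

$$
p\,\mathbb E[\tau]=\sum_{k\ge0}p\,\mathbb P(\tau>k)\le\sum_{k\ge0}\mathbb P(\text{iteration $k$ is productive})\le N.
$$

*Part 3.* By (2.3) with radius $L$, some $\bar\lambda$ in the interior of $\Lambda_0$ satisfies $\bar\lambda^\top x_0-F_0(\bar\lambda)=V_0(x_0)$. For $k\ge\tau$, the concave function $\lambda\mapsto\lambda^\top x_0-\underline F_0^k(\lambda)$ is at most $V_0(x_0)$ on $\Lambda_0$. By (3.1), it is at least $V_0(x_0)$ at $\bar\lambda$. So $\bar\lambda$ is a local maximizer, hence a global one, and the maximum is $V_0(x_0)$. ∎

Part 2 holds for every admissible $L_0$. Part 3 excludes a single value, the least Lipschitz constant of $V_0$. For that value the untruncated statement can be false, so [8, Theorem 3.10] must then be read with the truncated transform used in its proof.

**Example 3.2.** Take $T=n=1$, $x_0=0$, deterministic noise, and zero stage cost. Let $Z_0=\{(x,0,x)\mid|x|\le1\}$, let $K(x)=x$ with domain $[-1,1]$, and let $L_0=L_1=1$. Then $V_0=K$ and $F_0(\lambda)=|\lambda-1|$.

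The function $1-\lambda$ is an admissible cut at every point of $\Lambda_0=[-1,1]$. If it is always selected, including at initialization, then $\underline F_0^k(\lambda)=1-\lambda$ for all $k$. Thus $\overline V_0^k(0)=0=V_0(0)$, whereas $[\underline F_0^k]^\star(0)=+\infty$.

**Remark 3.3.** The proof is unchanged if each iteration adds finitely many further affine minorants of the $F_t$, chosen without knowledge of future draws. It therefore covers the implementation in [8, section 5.2], which adds cuts at points supplied by primal SDDP.

## 4. Inner-approximation strategy

At stage $t$ and state $x\in X_t$, the inner-approximation strategy selects a transition attaining $\mathcal T_t(\overline V_{t+1}^k)(x)$. Let $C_t^k(x)$ be its expected cost from that stage on.

The next result recovers [8, Theorem 4.4] by the argument given there, and Theorem 3.1 turns its limit into an equality after finitely many iterations. Condition (a) below is the property of the constants $L_t$ used in [8, section 4 and Lemma C.2]. Condition (b) holds when the initial approximations are produced by backward passes, as in [8].

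**Corollary 4.1.** *In the setting of Theorem 3.1, suppose also that for every $t<T$:*

*(a) $\mathcal T_t(R)$ is $L_t$-Lipschitz on $X_t$ whenever $R$ is finite, polyhedral, and $L_{t+1}$-Lipschitz;*

*(b) $\underline F_t^0\le\mathcal D_t(\underline F_{t+1}^0)$.*

*Then $C_t^k\le\overline V_t^k$ on $X_t$ for all $t$ and $k$. The strategy is optimal for (1.1) at every iteration $k\ge\tau$.*

*Proof.* Fix $t<T$ and put $W=\mathcal T_t(\overline V_{t+1}^k)$. Condition (b), the construction of the cuts, and monotonicity give $\underline F_t^k\le\mathcal D_t(\underline F_{t+1}^k)$. The right-hand side equals $W^\star$ by (2.4).

The function $\overline V_{t+1}^k$ is the conjugate of a polyhedral function with domain $\Lambda_{t+1}$, so it is finite, polyhedral, and $L_{t+1}$-Lipschitz. By (a) and Lemma 2.1, identity (2.3) applies to $W$. Therefore

$$
\overline V_t^k\ge(W^\star)^{\star,L_t}=W\quad\text{on }X_t.
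$$

Now argue backward from $C_T^k=K=\overline V_T^k$ on $X_T$. If $z$ is the transition selected at $x\in X_t$, then

$$
C_t^k(x)=c_t(z)+\mathbb E[C_{t+1}^k(\boldsymbol Y)]\le c_t(z)+\mathbb E[\overline V_{t+1}^k(\boldsymbol Y)]=W(x)\le\overline V_t^k(x).
$$

The strategy is admissible, so $V_0(x_0)\le C_0^k(x_0)\le\overline V_0^k(x_0)$. The two ends agree for $k\ge\tau$. ∎

## 5. Conclusion

Under the assumptions of [8], convergence of dual SDDP follows from the minimax theorem and a count of faces. The computed bound becomes exact after finitely many iterations almost surely, whichever subgradients are selected.

The estimate $N/p$ establishes finiteness but is not a practical complexity bound: $1/p$ is typically exponential in $T$, and $N$ may be very large. The method of [7] is better suited to rates at a positive tolerance. Our proof also depends on $K$ being polyhedral, as assumed in [8, Theorem 3.10], and does not address the extension to general Lipschitz convex final costs mentioned in the introduction of [8].

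## Appendix A. Multiplier form of the dual operator

In [8], the stage constraints have the form

$$
Z_t(\xi)=\{(x,u,y)\mid Mx+W_uu+W_yy\le\boldsymbol H(\xi)\}.
$$

For fixed $(\lambda,\boldsymbol\nu)$, problem (2.2) is a linear program over a nonempty polytope. Its dual therefore has the same value and attains it. Give the constraint indexed by $\xi$ the multiplier $-\mathbb P(\boldsymbol\xi_{t+1}=\xi)\,\boldsymbol\mu(\xi)$. This yields

$$
h_t(\lambda,\boldsymbol\nu)=\min_{\boldsymbol\mu\le0}\Big\{-\mathbb E[\boldsymbol\mu^\top\boldsymbol H]\ \Big|\ M^\top\mathbb E[\boldsymbol\mu]+\lambda=a_t,\ \ W_u^\top\boldsymbol\mu=b_{t+1},\ \ W_y^\top\boldsymbol\mu=\boldsymbol\nu\Big\}.
$$

Substituting in (2.1) gives the program defining $\mathcal T^\ddagger_{t,L_{t+1}}(Q)(\lambda)$ in [8, (2.9), (2.10), and (3.7)], which is displayed there with the term $a_t^\top x$ left out. The two formulations have the same values and the same optimal $\boldsymbol\nu$. They therefore allow the same forward passes and the same cuts.

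## References

[1] B. F. P. da Costa and V. Leclère, *Dual SDDP for risk-averse multistage stochastic programs*, Oper. Res. Lett., 51 (2023), pp. 332–337.

[2] B. F. P. da Costa and V. Leclère, *Duality of upper bounds in stochastic dynamic programming*, Optimization Online, 2023.

[3] P. Girardeau, V. Leclère, and A. B. Philpott, *On the convergence of decomposition methods for multistage stochastic convex programs*, Math. Oper. Res., 40 (2015), pp. 130–145.

[4] V. Guigues and M. Bandarra, *Single cut and multicut SDDP with cut selection for multistage stochastic linear programs: Convergence proof and numerical experiments*, arXiv:1902.06757, 2019.

[5] V. Guigues, A. Shapiro, and Y. Cheng, *Duality and sensitivity analysis of multistage linear stochastic programs*, arXiv:1911.07080, 2019.

[6] G. Lan, *Complexity of stochastic dual dynamic programming*, Math. Program., 191 (2022), pp. 717–754; arXiv:1912.07702.

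[7] V. Leclère, *SDDP has polynomial iteration complexity in the horizon*, arXiv:2610.12713, 2026.

[8] V. Leclère, P. Carpentier, J.-P. Chancelier, A. Lenoir, and F. Pacaud, *Exact converging bounds for stochastic dual dynamic programming via Fenchel duality*, SIAM J. Optim., 30 (2020), pp. 1223–1250.

[9] M. V. F. Pereira and L. M. V. G. Pinto, *Multi-stage stochastic optimization applied to energy planning*, Math. Program., 52 (1991), pp. 359–375.

[10] A. B. Philpott and Z. Guan, *On the convergence of stochastic dual dynamic programming and related methods*, Oper. Res. Lett., 36 (2008), pp. 450–455.

[11] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[12] A. Shapiro, *Analysis of stochastic dual dynamic programming method*, European J. Oper. Res., 209 (2011), pp. 63–72.

[13] S. Zhang and X. A. Sun, *Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization*, Math. Program., 196 (2022), pp. 935–985; arXiv:1912.13278.
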